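# Exact Moments Are Free: Dimension-Free Minimax Rates for Learning under Minimum Discriminating Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When a shifted test distribution is known only through moment constraints, it can be modeled as an information projection of the training distribution. We determine, up to logarithmic factors, how accurately risks under this projection can be estimated from $N$ samples when the number of constraints is unrestricted. Suppose that the features and the Lagrange multiplier have bounded Euclidean norm, and that the set of admissible moment vectors has dimension $k$. Then the minimax error for a bounded loss is
$$\min\Big\{\sqrt{(k+1)/N},\;N^{-1/4}\Big\}.$$
In particular, any number of exactly known moments, even infinitely many, can be imposed at nearly the rate of importance sampling with known weights. This requires no regularity of the loss and no eigenvalue condition, and it improves on the classical dimension-free rate $N^{-1/4}$. The weights do not depend on the loss and can be computed in polynomial time, or in nearly linear time for equality constraints. For interval constraints, in contrast, the exponent $1/4$ cannot be improved.

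## 1 Introduction

A model is often deployed on a population that differs from the one it was trained on, and all that is known about the new population is a list of averages. A hospital cohort, for instance, may have to be reconciled with census tables. Sutter, Krause and Kuhn [1] proposed to handle this situation with the principle of minimum discriminating information. They identify the test distribution with the I-projection of the training distribution onto the moment constraints, and they estimate it by projecting the empirical distribution.

This model becomes more credible with every moment that is added, and census tables easily have more entries than a cohort has patients. However, each moment brings a Lagrange multiplier that must be learned from the data. What is the statistical price of this prior knowledge?

Existing analyses give two kinds of answers. The rate $N^{-1/2}$ is available when the constraints are few and well conditioned, or when the loss is well approximated by the features. Without such assumptions, the best dimension-free rate that we know of is $N^{-1/4}$. We show that the price depends on the number of moments that are left uncertain, and not on the number that are specified exactly.

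**Contributions.**

- We construct a *reweighting of the training data* that estimates each bounded risk to within $O(\sqrt{(k+1)/N}\,\log N)$, where $k$ is the dimension of the set of admissible moments. The number of features plays no role.
- We derive a *finite sample generalization bound* whose failure probability decays at any prescribed exponential rate.
- We prove a *matching lower bound*. In the worst case, accuracy $\epsilon$ takes about $\epsilon^{-2}$ samples under equality constraints and about $\epsilon^{-4}$ samples under interval constraints.
- We show that the weights can be *computed efficiently* by stochastic gradient passes with constant step sizes.

All proofs are collected in the appendix (Section 6).

## 2 Related work

The I-projection [2] of an empirical distribution is also known as entropy balancing [3]. Its root-$N$ theory is classical for a fixed number of constraints [4], and it extends to growing numbers of constraints under approximation or sparsity assumptions [5, 6]. The recent finite sample bounds of [7] depend on the number of moments and on a strong convexity constant. Parametric rates are also known for the solutions of penalized maximum entropy problems [8] and for entropic optimal transport [9].

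Dimension-free guarantees for maximum entropy estimation go back to [10, 11]. They bound the relative entropy by $O(N^{-1/2})$, which gives $O(N^{-1/4})$ for risks through Pinsker's inequality. Kernel mean matching attains $N^{-1/2}$ when the regression function of the loss lies in the feature space, but its guarantees deteriorate for rougher losses [12].

Undersmoothing and sample splitting can tolerate one rough nuisance function when the other is linear in the features [13], or when individual observations from both populations are available [14]. Neither holds here. The importance weights are nonlinear in the features, and only linear functions of the features have known test means.

Our algorithm builds on several known ideas. Bach and Moulines [15] run a constant-step recursion on a quadratic model around a pilot estimate to avoid the bias of nonlinear stochastic gradient descent. Our energy inequalities are in the style of worst-case analyses of the Widrow–Hoff rule [16]. Combining several noise levels pointwise is borrowed from spatially adaptive estimation [17]. The lower bound uses the moment matching method of [18, 19]. To our knowledge, the rate obtained below is new, as is the dimension-free fourth-moment estimate of the log-weights on which it rests.

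## 3 Problem statement and motivating examples

Let $\mathcal H$ be $\mathbb R^d$ or a separable Hilbert space, and let $\psi:\Xi\to\mathcal H$ be a measurable feature map with $\|\psi\|\le1$. A nonempty closed convex set $E\subset\mathcal H$ defines the family
$$\Pi=\{\mathbb Q:\ \mathbb E_{\mathbb Q}[\psi]\in E\}.$$
Intersecting $E$ with the unit ball does not change $\Pi$, so we assume that $E$ lies in this ball.

We denote by $k$ the dimension of the affine hull of $E$. If all moments are known exactly, then $k=0$. If some are confined to intervals, then $k$ is at most their number.

We observe $N\ge2$ independent samples from an unknown distribution $\mathbb P$. As in [1], the test distribution is the I-projection
$$\mathbb P^f=f(\mathbb P)=\arg\min_{\mathbb Q\in\Pi}\mathsf D(\mathbb Q\|\mathbb P),$$
where $\mathsf D$ is the relative entropy. The aim is to estimate and minimize the risk $R(\theta,\mathbb P^f)=\mathbb E_{\mathbb P^f}[L(\theta,\xi)]$. A *reweighting* is a probability distribution supported on the training samples.

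**Assumption 3.1 (Bounded multiplier).** For a known $\Lambda\ge1$, there is a $\lambda^\star\in\mathcal H$ with $\|\lambda^\star\|\le\Lambda$ such that the distribution proportional to $e^{\langle\lambda^\star,\psi\rangle}\mathbb P$ has a feature mean $m^\star\in E$, and $\langle\lambda^\star,m-m^\star\rangle\ge0$ for all $m\in E$.

These are the optimality conditions of the projection problem, so the tilted distribution is $\mathbb P^f$. The substance of the assumption is the norm bound. Such a bound follows from the Slater condition used in [1], and it remains meaningful when $E$ has no interior.

Two examples show why a new estimator and a new analysis are needed.

**Example 3.1 (Rare outcomes).** Theorem 4.1 of [1] asserts that the worst-case risk over a relative entropy ball of radius $r$ around the projected empirical distribution, plus any positive margin, is exceeded with probability at most $e^{-rN+o(N)}$. Its proof applies the data processing inequality to $f$. This map is not a Markov kernel, and the assertion fails as stated.

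Let $\Xi=\{1,2,3\}$, $\psi=(-1,1,1)$, $E=[-\frac12,\frac12]$ and $\mathbb P=(0.98,0.01,0.01)$. Then $\mathbb P^f=(\frac34,\frac18,\frac18)$. With probability $(1-o(1))\,0.99^N$, outcome 3 is never observed and the empirical projection is $(\frac34,\frac14,0)$. The ball of radius $r=0.1$ around it gives outcome 3 a probability of at most $1-e^{-0.1}<\frac18$. Yet $0.99^N$ decays much more slowly than $e^{-rN}$.

**Example 3.2 (Many constraints).** Let $\Xi$ be the unit ball of $\mathbb R^d$, $\psi(\xi)=\xi$ and $E=\{0\}$. Project the empirical distribution onto the relaxed constraint $\|\mathbb E_{\mathbb Q}[\psi]\|\le\tau$, where the tolerance $\tau$ is fixed in advance.

If $\mathbb P$ is uniform on the signed basis vectors and $d\gg N^2$, the samples are orthonormal with high probability. The relaxed problem is then infeasible unless $\tau\ge N^{-1/2}$.

Now let $\mathbb P$ put masses $\frac12\pm\frac14N^{-1/4}$ on $(\pm N^{-1/4},0,\dots,0)$. If $\tau\ge N^{-1/2}$, the empirical distribution is feasible with high probability and is left unchanged. The risk of the loss $\operatorname{sign}(\xi_1)$ is then misestimated by about $\frac12N^{-1/4}$. Both distributions satisfy Assumption 3.1 with $\Lambda=1$.

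**Main results.**

1. *Out-of-sample guarantee.* Theorem 4.1 and Corollary 4.1 give error bounds that depend on $k$ but not on $d$.
2. *Statistical efficiency.* Theorem 4.2 and Corollary 4.2 identify the minimax rate up to logarithms.
3. *Computational tractability.* Proposition 5.3 shows that the weights can be computed in polynomial time, given the Euclidean projection $\pi_E$ onto $E$.

## 4 Statistical guarantees

Throughout, $C$ denotes a constant that depends only on $\Lambda$ and may change from line to line. We write $\varrho(x)=\sqrt{x\log(e+1/x)}$, which is increasing in $x$.

**Theorem 4.1 (Dimension-free guarantee).** Let $k<\infty$ and $\delta\in(0,1)$. Algorithm 1 below maps $(\psi,E,\Lambda,\delta)$ and the training samples to a reweighting $\widehat{\mathbb Q}_N$ with the following property. For every $\mathbb P$ satisfying Assumption 3.1 and every measurable $L:\Xi\to[-1,1]$, with probability at least $1-\delta$,
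$$\big|\mathbb E_{\widehat{\mathbb Q}_N}[L]-\mathbb E_{\mathbb P^f}[L]\big|\le C\,\varrho\!\left(\frac{(k+1)\log N+\log(1/\delta)}{N}\right).$$

For equality constraints and $\delta=1/N$, the error is $O(N^{-1/2}\log N)$ in every dimension. The algorithm never sees the loss, so the same weights can be used to train a model.

**Corollary 4.1 (Out-of-sample guarantee).** Let Assumption 3.1 hold and let $k<\infty$. Let $\Theta$ be a compact subset of the unit ball of $\mathbb R^{d_\Theta}$, and let $L(\theta,\xi)\in[-1,1]$ be 1-Lipschitz in $\theta$. Given $r>0$, run Algorithm 1 with $\delta=e^{-rN}(3N)^{-d_\Theta}$, and let $\widehat\theta_N$ minimize $R(\cdot,\widehat{\mathbb Q}_N)$ over $\Theta$. Set
$$\Gamma_N=C\varrho\!\left(r+\frac{(1+k+d_\Theta)\log N}{N}\right),\qquad \widehat J_N=R(\widehat\theta_N,\widehat{\mathbb Q}_N)+\Gamma_N .$$
Then, with probability at least $1-e^{-rN}$,
$$R(\widehat\theta_N,\mathbb P^f)\le\widehat J_N\le\min_{\theta\in\Theta}R(\theta,\mathbb P^f)+2\Gamma_N .$$

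When $k$ is large, the classical argument of [10, 11] gives a better bound. We record it in our notation.

**Proposition 4.1 (Arbitrary constraint sets).** For every $E$ there is a reweighting, obtained from a convex program, whose error in the setting of Theorem 4.1 is at most $C(\log(2/\delta)/N)^{1/4}$. It does not depend on $\delta$.

The next theorem shows that the better of these two bounds is essentially optimal.

**Theorem 4.2 (Lower bound).** There is an absolute constant $c>0$ with the following property. For integers $k\ge0$ and $N\ge2$, set
$$s_{N,k}=c\min\left\{\sqrt{\frac{k+1}{N\log(k+2)}},\ \frac1{N^{1/4}(\log N)^{3/4}}\right\}.$$
There exist a finite set $\Xi$, a feature map $\psi$, a box $E$ of dimension at most $k$, a loss $L:\Xi\to[-1,1]$ and a number $R_0$ such that every test of
$$\mathbb E_{\mathbb P^f}[L]\le R_0-s_{N,k}\qquad\text{against}\qquad \mathbb E_{\mathbb P^f}[L]\ge R_0+s_{N,k}$$
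errs with probability at least $1/3$ under some $\mathbb P$ that satisfies Assumption 3.1 with $\Lambda=1$.

This also bounds the excess risk of any learner from below, because choosing between the loss $L$ and the constant loss $R_0$ is such a test.

Define the minimax error
$$\mathfrak R_N(k)=\sup_{\Xi,\psi,E,L}\ \inf_{\widehat R}\ \sup_{\mathbb P}\ \mathbb E\big|\widehat R-\mathbb E_{\mathbb P^f}[L]\big|.$$
Here the feature dimension is unrestricted, $\dim E\le k$ and $|L|\le1$. The infimum is over all estimators, and $\mathbb P$ satisfies Assumption 3.1.

**Corollary 4.2 (Minimax rate).** For all $k\ge0$ and $N\ge2$,
$$\tfrac13 s_{N,k}\ \le\ \mathfrak R_N(k)\ \le\ C\min\left\{\sqrt{\frac{k+1}{N}}\,\log N,\ N^{-1/4}\right\}.$$

**Remark 4.1 (Scope).** The lower bound concerns the worst set of a given dimension, and particular sets may be easier. We do not determine the exact logarithmic factors. Our constants grow exponentially in $\Lambda$, as the importance weights themselves may, and we have not optimized them.

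## 5 Efficient computation

We first absorb the normalizing constant into the features. Replace $\psi$ by $(\psi,1)/\sqrt2$, $E$ by $(E\times\{1\})/\sqrt2$, $\lambda^\star$ by $\sqrt2\,(\lambda^\star,-\log\mathbb E_{\mathbb P}e^{\langle\lambda^\star,\psi\rangle})$, and $\Lambda$ by $2\Lambda$. This preserves $k$ and the norm bounds, and it gives
$$w:=\frac{\mathrm d\mathbb P^f}{\mathrm d\mathbb P}=e^{\langle\lambda^\star,\psi\rangle},\qquad \mathbb E_{\mathbb P}[w\psi]=m^\star\in E,\qquad \langle\lambda^\star,m-m^\star\rangle\ge0\quad\forall m\in E. \tag{5.1}$$

The idea is to run stochastic gradient descent on the dual problem with a large constant step, and to weight each sample by the iterate that precedes it. A large step makes the regularization bias nearly $N^{-1/2}$, but it leaves substantial noise in each weight. The exponential function would turn this noise into bias. We therefore work around a pilot multiplier and replace the exponential by a function that is exactly linear on the range of the noise. The resulting error is controlled by the fourth moment of the pilot's error, which we reduce in successive rounds.

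**Parameters.** Let $\varepsilon\in(0,\frac14]$ be sufficiently small and $C_0$ sufficiently large, both depending only on $\Lambda$. Set
$$u=C_0\big((k+1)\log N+\log(1/\delta)\big),\qquad J=\lceil\log_2(N/u)\rceil+1,\qquad \mathcal T=\{\varepsilon2^{-j}:0\le j<J\}.$$
We assume that $u\le N/2$, since otherwise any reweighting satisfies Theorem 4.1.

Let $E_0\subset E$ be an $N^{-3}$-net of $E$ with $\log|E_0|\le Ck\log N$. To obtain one, take a grid of mesh $N^{-4}$ in the affine hull of $E$, and project the grid points within distance 1 of $E$ onto $E$.

Define the continuous link function $\ell$ by $\ell(0)=1$ and
$$\ell'(x)=\begin{cases}1&\text{if }|x|<\varepsilon,\\ \exp\big(\max\{-2\Lambda,\min\{x,2\Lambda\}\}\big)&\text{if }|x|>\varepsilon.\end{cases}$$

The next two subroutines take a batch $\xi_1,\dots,\xi_n$ and a pilot $\lambda_0$ with $\|\lambda_0\|\le\Lambda$. We write $\psi_i=\psi(\xi_i)$ and $\omega_i=e^{\langle\lambda_0,\psi_i\rangle}$.

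**Computation of the weights.** The subroutine $\mathrm{Pass}(\lambda_0,t)$ uses the step size $\alpha=\varepsilon^4t^2/u$, where $t\in\mathcal T$. For a trial moment vector $m\in E$, consider the recursion
$$v_1=\alpha m,\qquad x_i=\langle v_i,\psi_i\rangle,\qquad v_{i+1}=v_i+\alpha\big(m-\omega_i\ell(x_i)\psi_i\big), \tag{5.2}$$
and put $G(m)=\lambda_0+\frac1n\sum_{i=1}^nv_i$. The subroutine finds $\widehat m\in E_0$ with
$$\max_{m\in E}\ \langle G(\widehat m),\widehat m-m\rangle\le1/n \tag{5.3}$$
and returns the numbers $x_1,\dots,x_n$ generated by $\widehat m$. If $k=0$, no search is needed.

**Computation of the pilot.** The subroutine $\mathrm{Refine}(\lambda_0)$ computes $(x_i^t)_{i\le n}=\mathrm{Pass}(\lambda_0,t)$ for every $t\in\mathcal T$ on the same batch. It forms the convex functions
$$\phi_i(y)=\sum_{t\in\mathcal T}t^2\big(|y-x_i^t|-t\big)_+^2 .$$
Starting from $\mu_1=\lambda_0$, it defines $\mu_{i+1}$ as the projection of
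$$\mu_i-\phi_i'\big(\langle\mu_i-\lambda_0,\psi_i\rangle\big)\psi_i$$
onto the ball of radius $\Lambda$. It returns $\frac1n\sum_{i=1}^n\mu_i$.

> **Algorithm 1.**
>
> **Step 1.** Set $K=\lfloor\log_2N\rfloor-1$. Form disjoint batches $0,\dots,K$ of sizes $2^0,\dots,2^K$, and set $\lambda_0=0$.
>
> **Step 2.** For $j=0,\dots,K-1$, replace $\lambda_0$ by $\mathrm{Refine}(\lambda_0)$, using batch $j$.
>
> **Step 3.** Run $\mathrm{Pass}(\lambda_0,\varepsilon)$ on batch $K$. Return the distribution $\widehat{\mathbb Q}_N$ on this batch with masses proportional to $\widehat w_i=\max\{0,\omega_i\ell(x_i)\}$. Use uniform masses if all $\widehat w_i$ vanish.

We measure the error of a pilot by
$$F(\xi)=\langle\lambda^\star-\lambda_0,\psi(\xi)\rangle,\qquad \Psi(\lambda_0)=\mathbb E_{\mathbb P}\big[\min\{\varepsilon,|F|\}^4\big].$$
In the next two propositions the pilot is independent of the batch, and $C$ does not depend on $\varepsilon$ or $C_0$.

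**Proposition 5.1 (One pass).** Fix $t\in\mathcal T$ and $L:\Xi\to[-1,1]$. With probability at least $1-Cn|E_0|e^{-u}$, the output of $\mathrm{Pass}(\lambda_0,t)$ can be written as
$$x_i=F(\xi_i)+\zeta_i+\eta_i,\qquad \omega_i\ell(x_i)=w(\xi_i)+\omega_i\zeta_i+a_i,$$
where the noise terms $\zeta_i$ satisfy
$$\max_i|\zeta_i|\le\varepsilon t,\qquad \Big|\frac1n\sum_{i=1}^n\omega_i\zeta_iL(\xi_i)\Big|\le C\sqrt{\frac un},$$
and the remainders satisfy
$$\frac1n\sum_{i=1}^n(\eta_i^2+a_i^2)\le C\Psi(\lambda_0)+\frac{Cu}{\varepsilon^4t^2n}.$$

**Proposition 5.2 (Contraction).** With probability at least $1-CJn|E_0|e^{-u}$,
$$\Psi\big(\mathrm{Refine}(\lambda_0)\big)\le\frac14\Psi(\lambda_0)+\frac{CJu}{\varepsilon^4n}.$$

**Proposition 5.3 (Running time).** For every batch, a solution of (5.3) exists and can be found with $O(n^4\log N)$ evaluations of $G$ and $\pi_E$. For $\mathcal H=\mathbb R^d$, Algorithm 1 therefore uses polynomially many arithmetic operations and projections. If $k=0$, it uses $O(Nd\log N)$ operations.

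## 6 Appendix

We prove the results of Section 5 first, because Theorem 4.1 follows from them.

### 6.1 Proofs and auxiliary results for Section 5

We use two standard martingale inequalities, both valid for every $u>0$.

First, let $X_1,\dots,X_n\in[0,B]$ be adapted, with conditional means $\bar X_s$ given the past. Each of the inequalities
$$\sum_sX_s\le2\sum_s\bar X_s+Bu,\qquad \sum_s\bar X_s\le2\sum_sX_s+2Bu \tag{6.1}$$
holds with probability at least $1-e^{-u}$. This follows from Markov's inequality, because the conditional mean of $e^{\pm X_s/B}$ is at most $\exp((e^{\pm1}-1)\bar X_s/B)$.

Second, consider a martingale that starts at zero and has increments bounded by $B$. By Freedman's inequality [20], the probability that its conditional variances sum to at most $V$ while its final value exceeds $\sqrt{2Vu}+Bu$ in absolute value is at most $2e^{-u}$.

Fix a pilot $\lambda_0$ and a step size $\alpha=\varepsilon^4t^2/u$. For small $\varepsilon$ we have $\alpha\le\min\{1/u,\ e^{-3\Lambda}/2\}$. Write $w_i=w(\xi_i)$, $F_i=F(\xi_i)$ and
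$$\gamma=\frac1{\alpha n},\qquad \Sigma=\mathbb E_{\mathbb P}[\psi\otimes\psi],\qquad |\nu|_\gamma^2=\langle\nu,(\Sigma+\gamma I)^{-1}\nu\rangle,\qquad \|a\|_n^2=\frac1n\sum_{i=1}^na_i^2 .$$
Note that $u/n\le\gamma$ and $w_i,\omega_i\in[e^{-\Lambda},e^\Lambda]$. A bar over a sequence of vectors denotes its average over $i=1,\dots,n$.

The noise in (5.2) is described by the linear recursion
$$z_1=0,\qquad z_{i+1}=A_iz_i+\alpha g_i,\qquad \zeta_i=\langle z_i,\psi_i\rangle,$$
where $A_i=I-\alpha\omega_i\,\psi_i\otimes\psi_i$ and $g_i=m^\star-w_i\psi_i$. By (5.1), the vectors $g_i$ have mean zero.

**Lemma 6.1 (Noise).** Fix $L:\Xi\to[-1,1]$ and $\nu\in\mathcal H$. With probability at least $1-Cne^{-u}$,
$$\text{(a)}\ \max_i|\zeta_i|\le C\sqrt{\alpha u},\qquad \text{(b)}\ \Big|\frac1n\sum_i\omega_i\zeta_iL(\xi_i)\Big|\le C\sqrt{\frac un},\qquad \text{(c)}\ |\langle\nu,\bar z\rangle|\le C\sqrt{\frac un}\,|\nu|_\gamma .$$

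*Proof.* We represent linear functionals of the noise as martingales in reversed time. Let $q_s\in\mathcal H$ be a function of $\xi_s$ for each $s$, and define
$$h_n=0,\qquad h_{s-1}=A_sh_s+\alpha q_s,\qquad y_s=\langle h_s,\psi_s\rangle .$$
As $A_s$ is self-adjoint,
$$\langle h_s,z_{s+1}\rangle-\langle h_{s-1},z_s\rangle=\alpha\langle h_s,g_s\rangle-\alpha\langle q_s,z_s\rangle .$$
Summing over $s$ gives
$$\sum_{s=1}^n\langle q_s,z_s\rangle=\sum_{s=1}^n\langle h_s,g_s\rangle .$$
The vector $h_s$ depends only on $\xi_{s+1},\dots,\xi_n$. The right side is therefore a martingale when the samples are revealed in reverse order.

Define the energy
$$\mathcal E=\alpha^{-1}\max_{0\le s\le n}\|h_s\|^2+\sum_{s=1}^ny_s^2 .$$
For each fixed $\sigma>0$, we claim that outside an event of probability $3e^{-u}$,
$$\mathcal E\le\sigma^2\quad\Longrightarrow\quad\sum_{s=1}^n\langle h_s,\Sigma h_s\rangle\le4\sigma^2\quad\text{and}\quad\Big|\sum_{s=1}^n\langle q_s,z_s\rangle\Big|\le C\sigma\sqrt u. \tag{6.2}$$
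To see this, replace $h_s$ by $h_s\mathbf 1\{\|h_s\|^2\le\sigma^2/u\}$. This preserves predictability and changes nothing when $\mathcal E\le\sigma^2$, since $\alpha\le1/u$. The second inequality in (6.1), with $X_s=y_s^2$ and $B=\sigma^2/u$, gives the first conclusion. The martingale increments are bounded by $C\sigma/\sqrt u$, and their conditional variances are at most $e^{2\Lambda}\langle h_s,\Sigma h_s\rangle$. Freedman's inequality gives the second conclusion.

It remains to bound $\mathcal E$ for three choices of $q_s$. Since $\alpha\omega_s\le1$,
$$\|A_sh_s\|^2\le\|h_s\|^2-\alpha\omega_sy_s^2. \tag{6.3}$$

(a) Take $q_s=\psi_s\mathbf 1\{s=i\}$. Then $h_s=0$ for $s\ge i$, and $\|h_{i-1}\|\le\alpha$. By (6.3), $\|h_s\|\le\alpha$ for all $s$ and $\sum_s\omega_sy_s^2\le\alpha$. Thus $\mathcal E\le C\alpha$. Apply (6.2) and take a union bound over $i$.

(b) Take $q_s=\omega_sL(\xi_s)\psi_s$. Then $h_{s-1}=h_s+\alpha\omega_s(L(\xi_s)-y_s)\psi_s$, and hence
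$$\|h_{s-1}\|^2\le\|h_s\|^2+\alpha\omega_s\big(L(\xi_s)^2-y_s^2\big).$$
Summation gives $\mathcal E\le Cn$, and (6.2) applies.

(c) Assume that $|\nu|_\gamma=1$, and take $q_s=\nu$. Expanding $\|h_{s-1}-\alpha\nu\|^2=\|A_sh_s\|^2$ and using (6.3) yields
$$\|h_{s-1}\|^2\le\|h_s\|^2-\alpha\omega_sy_s^2+2\alpha\langle\nu,h_{s-1}\rangle .$$
By summation and the Cauchy–Schwarz inequality,
$$\mathcal E\le C\sum_{s=0}^{n-1}|\langle\nu,h_s\rangle|\le C\sqrt{nS},\qquad\text{where }S=\sum_{s=0}^{n-1}\langle h_s,(\Sigma+\gamma I)h_s\rangle. \tag{6.4}$$
Always $S\le n(1+\gamma)\alpha\mathcal E\le2n\mathcal E$, so (6.4) gives the crude bound $\mathcal E\le Cn^2$.

Apply (6.2) simultaneously to the $O(n)$ values $\sigma^2=n,2n,\dots$ that cover this range, and select one with $\mathcal E\le\sigma^2\le\mathcal E+n$. Then
$$S\le\|h_0\|^2+4\sigma^2+n\gamma\alpha\mathcal E\le6\sigma^2 .$$
Now (6.4) gives $\sigma^2\le C\sigma\sqrt n+n$, so $\sigma^2\le Cn$. The second conclusion of (6.2) proves (c). ∎

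**Lemma 6.2 (Stability).** Suppose that, for $i=1,\dots,n$,
$$\Delta_i=p_{i-1}+\alpha\nu,\qquad p_i=\Delta_i-\alpha a_i\psi_i,\qquad a_i=\omega_i\big(\kappa_i\langle\Delta_i,\psi_i\rangle+b_i\big),$$
where $\kappa_i\in[e^{-2\Lambda},e^{2\Lambda}]$ and $b_i\in\mathbb R$. Then
$$\gamma\|p_n\|^2+e^{-3\Lambda}\|a\|_n^2\le\gamma\|p_0\|^2+C\|b\|_n^2+2\langle\nu,\bar\Delta\rangle .$$
If $b_i=0$, then also $\|p_i\|\le\|\Delta_i\|$.

*Proof.* We have
$$2a_i\langle\Delta_i,\psi_i\rangle=\frac{2a_i(a_i/\omega_i-b_i)}{\kappa_i}\ge\tfrac32e^{-3\Lambda}a_i^2-Cb_i^2 .$$
Since $\alpha\le e^{-3\Lambda}/2$, it follows that
$$\|p_i\|^2\le\|\Delta_i\|^2-\alpha e^{-3\Lambda}a_i^2+C\alpha b_i^2 .$$
Moreover, $\|\Delta_i\|^2\le\|p_{i-1}\|^2+2\alpha\langle\nu,\Delta_i\rangle$. Sum both inequalities over $i$ and divide by $\alpha n$. ∎

**Proof of Proposition 5.1.** For each nonzero $\nu\in E_0-m^\star$, put $\beta_\nu=(\Sigma+\gamma I)^{-1}\nu/|\nu|_\gamma$. This vector does not depend on the batch, and it satisfies
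$$\langle\beta_\nu,\nu\rangle=|\nu|_\gamma,\qquad \langle\beta_\nu,\Sigma\beta_\nu\rangle\le1,\qquad \|\beta_\nu\|^2\le1/\gamma .$$
By (6.1) and a union bound, the following statements hold together with probability at least $1-Cn|E_0|e^{-u}$. The conclusions of Lemma 6.1 are valid for all $\nu\in E_0-m^\star$, and
$$\frac1n\sum_i\langle\beta_\nu,\psi_i\rangle^2\le3\ \ \text{for all such }\nu\ne0,\qquad \frac1n\sum_i\min\{\varepsilon,|F_i|\}^4\le2\Psi(\lambda_0)+\frac un. \tag{6.5}$$
We work on this event. For small $\varepsilon$, Lemma 6.1(a) gives $|\zeta_i|\le C\varepsilon^2t\le\varepsilon t$. Together with part (b), this proves the two claims about the noise.

For the remainders, set
$$\nu=\widehat m-m^\star,\qquad \Delta_i=v_i-(\lambda^\star-\lambda_0)-z_i,\qquad p_0=\alpha m^\star-(\lambda^\star-\lambda_0).$$
Then $\|p_0\|\le C$ and $\langle\Delta_i,\psi_i\rangle=x_i-F_i-\zeta_i=\eta_i$. Subtracting the noise recursion from (5.2) gives
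$$\Delta_1=p_0+\alpha\nu,\qquad \Delta_{i+1}=\Delta_i-\alpha a_i\psi_i+\alpha\nu,$$
with $a_i=\omega_i\ell(x_i)-w_i-\omega_i\zeta_i$ as in the statement. We have $w_i=\omega_ie^{F_i}$, and all slopes of $\ell$ lie in $[e^{-2\Lambda},e^{2\Lambda}]$. Therefore
$$a_i=\omega_i(\kappa_i\eta_i+b_i),\qquad b_i=\ell(F_i+\zeta_i)-\zeta_i-e^{F_i}, \tag{6.6}$$
for some $\kappa_i$ in that interval, and Lemma 6.2 applies. We bound the last two terms on its right side.

To bound $b_i$, note that $|F_i|\le2\Lambda$. On this range $\ell'$ differs from the exponential only on $[-\varepsilon,\varepsilon]$, so
$$|\ell(F_i)-e^{F_i}|\le\min\{\varepsilon,|F_i|\}^2 .$$
Next, $|\zeta_i|\le\varepsilon^2$. Hence $\ell(F_i+\zeta_i)-\ell(F_i)-\zeta_i$ vanishes if $|F_i|\le\varepsilon/2$, and it has absolute value at most $C\varepsilon^2$ otherwise. Thus $|b_i|\le C\min\{\varepsilon,|F_i|\}^2$ with $C$ independent of $\varepsilon$. By (6.5),
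$$\|b\|_n^2\le C\big(\Psi(\lambda_0)+\gamma\big). \tag{6.7}$$

To bound $\langle\nu,\bar\Delta\rangle$, we may assume that $\nu\ne0$. Conditions (5.1) and (5.3) and Lemma 6.1(c) give
$$\langle\nu,\bar\Delta\rangle=\langle\nu,G(\widehat m)\rangle-\langle\nu,\lambda^\star\rangle-\langle\nu,\bar z\rangle\le\gamma+C\sqrt\gamma\,|\nu|_\gamma .$$
Telescoping the recursion in Lemma 6.2 shows that
$$\nu=\gamma(p_n-p_0)+\frac1n\sum_ia_i\psi_i .$$
Taking the inner product with $\beta_\nu$ and using (6.5), we get
$$|\nu|_\gamma\le\sqrt\gamma\,\|p_n-p_0\|+\sqrt3\,\|a\|_n .$$
Young's inequality now yields
$$2\langle\nu,\bar\Delta\rangle\le\gamma\|p_n\|^2+\tfrac12e^{-3\Lambda}\|a\|_n^2+C\gamma .$$

Substituting this bound and (6.7) into Lemma 6.2 gives $\|a\|_n^2\le C(\Psi(\lambda_0)+\gamma)$. By (6.6), the same bound holds for $\|\eta\|_n^2$. Finally, $\gamma=u/(\varepsilon^4t^2n)$. ∎

**Proof of Proposition 5.2.** Apply Proposition 5.1 for every $t\in\mathcal T$, and denote the remainders by $\eta_i^t$. We have $(|F_i-x_i^t|-t)_+\le|\eta_i^t|$ and $\sum_{t\in\mathcal T}t^2\le\frac43\varepsilon^2$. Hence
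$$\frac1n\sum_i\phi_i(F_i)\le\sum_{t\in\mathcal T}t^2\|\eta^t\|_n^2\le C\varepsilon^2\Psi(\lambda_0)+\frac{CJu}{\varepsilon^4n}. \tag{6.8}$$
The factor $\varepsilon^2$ is the source of the contraction.

Put $\widehat F_i=\langle\mu_i-\lambda_0,\psi_i\rangle$. The Cauchy–Schwarz inequality gives $(\phi_i')^2\le4\big(\sum_tt^2\big)\phi_i\le\phi_i$. Since $\phi_i$ is convex and projection onto the ball does not increase the distance to $\lambda^\star$,
$$\|\mu_{i+1}-\lambda^\star\|^2\le\|\mu_i-\lambda^\star\|^2-2\big(\phi_i(\widehat F_i)-\phi_i(F_i)\big)+\phi_i(\widehat F_i).$$
Summation gives $\sum_i\phi_i(\widehat F_i)\le2\sum_i\phi_i(F_i)+4\Lambda^2$.

Consider the convex function
$$\chi(x)=\sum_{t\in\mathcal T}t^2(|x|-2t)_+^2 .$$
The triangle inequality gives $\chi(\widehat F_i-F_i)\le2\phi_i(\widehat F_i)+2\phi_i(F_i)$. Consequently,
$$\sum_i\chi\big(\langle\mu_i-\lambda^\star,\psi_i\rangle\big)\le6\sum_i\phi_i(F_i)+8\Lambda^2. \tag{6.9}$$

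We next pass from the batch to the population. If the $J$ vectors $\widehat m$ used by the passes were fixed in advance, then $\mu_i$ would depend only on $\xi_1,\dots,\xi_{i-1}$. Apply the second inequality in (6.1), with $Ju$ in place of $u$, to each of the $|E_0|^J$ possible choices of these vectors. Together with Jensen's inequality, this shows that outside an event of probability $(|E_0|e^{-u})^J$,
$$\mathbb E_{\mathbb P}\big[\chi(\langle\bar\mu-\lambda^\star,\psi\rangle)\big]\le\frac2n\sum_i\chi\big(\langle\mu_i-\lambda^\star,\psi_i\rangle\big)+\frac{CJu}n. \tag{6.10}$$

Finally, we claim that
$$\min\{\varepsilon,|x|\}^4\le C\chi(x)+u/N\qquad\forall x\in\mathbb R. \tag{6.11}$$
If $|x|<4\min\mathcal T$, this holds because $\min\mathcal T\le\varepsilon u/N$. Otherwise, take the largest $t\in\mathcal T$ with $4t\le|x|$. Then $t\ge\min\{\varepsilon,|x|\}/8$ and $\chi(x)\ge4t^4$, which proves (6.11).

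Combining (6.8)–(6.11) gives
$$\Psi(\bar\mu)\le C\varepsilon^2\Psi(\lambda_0)+\frac{CJu}{\varepsilon^4n},$$
where $C$ is independent of $\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon^2\le\frac14$. ∎

**Proof of Proposition 5.3.** The difference of the recursions (5.2) for two trial vectors $m$ and $m'$ satisfies Lemma 6.2 with $\nu=m-m'$, $p_0=0$ and $b=0$. Therefore
$$\langle G(m)-G(m'),m-m'\rangle\ge0,\qquad \|G(m)-G(m')\|\le n\|m-m'\| .$$
The map $v\mapsto v-\alpha\omega_i\ell(\langle v,\psi_i\rangle)\psi_i$ is nonexpansive and moves the origin by at most 1. Hence $\|G\|\le Cn$ on $E$, and the left side of (5.3) is $Cn$-Lipschitz in $\widehat m$.

Set $\tau=1/(4n)$. The operator $m\mapsto G(m)+\tau m$ is $\tau$-strongly monotone and $(n+1)$-Lipschitz. Thus
$$m\mapsto\pi_E\Big(m-\frac{\tau}{(n+1)^2}\big(G(m)+\tau m\big)\Big)$$
is a contraction with squared Lipschitz constant at most $1-\tau^2/(n+1)^2$. At its fixed point, the left side of (5.3) is at most $2\tau$.

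After $O(n^4\log N)$ iterations and one rounding to $E_0$, we are within $2N^{-3}$ of the fixed point. The left side of (5.3) is then at most $1/(2n)+CnN^{-3}$. This is at most $1/n$, because $N\ge2u\ge C_0$ and $C_0$ is large.

If $k=0$, each sample enters at most $J+1$ vector updates, which gives the last claim. ∎

### 6.2 Proofs of Section 4

From now on $\varepsilon$ and $C_0$ are fixed and absorbed into $C$.

**Proof of Theorem 4.1.** Conditionally on the earlier batches, apply Proposition 5.2 in every round of Step 2. In Step 3, apply Proposition 5.1 both to $L$ and to the constant loss 1. The total failure probability is at most $CN^2|E_0|e^{-u}$, with $C$ independent of $C_0$. This is at most $\delta/2$ for large $C_0$.

Let $\Psi_j$ be the error of the pilot used on batch $j$. Then $\Psi_0\le1$ and
$$\Psi_{j+1}\le\tfrac14\Psi_j+CJu\,2^{-j}.$$
By induction, $\Psi_K\le CJu\,2^{-K}$. The last batch has size $n=2^K>N/4$, so Proposition 5.1 with $t=\varepsilon$ gives $\|a\|_n\le C\sqrt{Ju/N}$.

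For small $\varepsilon$ we have $w_i+\omega_i\zeta_i\ge e^{-\Lambda}-e^\Lambda\varepsilon^2\ge0$. Taking positive parts therefore preserves the bound $|\widehat w_i-w_i-\omega_i\zeta_i|\le|a_i|$. Consequently,
$$\Big|\frac1n\sum_i\widehat w_iL(\xi_i)-\mathbb E_{\mathbb P^f}[L]\Big|\le\|a\|_n+\Big|\frac1n\sum_i\omega_i\zeta_iL(\xi_i)\Big|+\Big|\frac1n\sum_iw_iL(\xi_i)-\mathbb E_{\mathbb P}[wL]\Big| .$$
The middle term is at most $C\sqrt{u/n}$ by Proposition 5.1. Hoeffding's inequality gives the same bound for the last term, for both losses, outside an event of probability $\delta/2$. The right side is thus at most $C\sqrt{Ju/N}$.

Normalizing the weights changes the estimate by at most $|1-\frac1n\sum_i\widehat w_i|$, which is the error for the constant loss. The claim follows because $J\le C\log(e+N/u)$. ∎

**Proof of Corollary 4.1.** Apply Theorem 4.1 to the losses indexed by a $1/N$-net of $\Theta$ with at most $(3N)^{d_\Theta}$ points. By a union bound and Lipschitz continuity,
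$$\sup_{\theta\in\Theta}\big|R(\theta,\widehat{\mathbb Q}_N)-R(\theta,\mathbb P^f)\big|\le\Gamma_N$$
with probability at least $1-e^{-rN}$. Both inequalities follow. ∎

**Proof of Proposition 4.1.** Use the normalization (5.1), and consider the convex function
$$\Phi(\lambda)=\mathbb E_{\mathbb P}\big[e^{\langle\lambda,\psi\rangle}\big]-\inf_{m\in E}\langle\lambda,m\rangle .$$
The infimum is at most $\langle\lambda,m^\star\rangle$, with equality at $\lambda^\star$. For $\|\lambda\|\le\Lambda$ and $X=\langle\lambda-\lambda^\star,\psi\rangle$, we therefore have
$$\Phi(\lambda)-\Phi(\lambda^\star)\ge\mathbb E_{\mathbb P}\big[w(e^X-1-X)\big]\ge\mathbb E_{\mathbb P}[X^2]/C .$$

Let $\widehat\lambda$ minimize the empirical version of $\Phi$ over this ball, using half of the data. By symmetrization, the contraction principle and McDiarmid's inequality, the empirical version is uniformly within $C\sqrt{\log(2/\delta)/N}$ of $\Phi$ with probability at least $1-\delta/2$. On this event,
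$$\mathbb E_{\mathbb P}\big|e^{\langle\widehat\lambda,\psi\rangle}-w\big|\le C\big(\log(2/\delta)/N\big)^{1/4}.$$
Weight the other half of the data by $e^{\langle\widehat\lambda,\psi\rangle}$. Hoeffding's inequality and the normalization argument above complete the proof. ∎

**Proof of Theorem 4.2.** We use the following consequence of [19, Lemma 1] and Bernstein's theorem on the polynomial approximation of $|x|$. There is an absolute $c_1>0$ such that, for every even $q\ge2$, there are symmetric probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $q$ and
$$\int x_+\,\mathrm d\pi_1-\int x_+\,\mathrm d\pi_0\ge c_1/q .$$

Replace $k$ by $\min\{k,\lfloor c_2\sqrt{N/\log N}\rfloor\}$, where $c_2>0$ is a small absolute constant. For this value of $k$, it suffices to obtain a separation of order $\sqrt{(k+1)/(N\log(k+2))}$.

If $k$ is below a fixed absolute constant, take $\psi=0$ and $E=\{0\}$. Then $\mathbb P^f=\mathbb P$, and the usual two-point bound for a Bernoulli mean suffices. We may therefore assume that $k$ is large. Set
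$$q=2\lceil\log(10k)\rceil,\qquad a=\sqrt{q/(10N)},$$
and choose $c_2$ so that $ak\le\frac12$.

*The instance.* Let
$$\Xi=\{-1,1\}^k,\qquad \psi(\xi)=\xi/\sqrt k,\qquad E=[0,k^{-1/2}]^k,\qquad L(\xi)=\sin\Big(k^{-1/2}\sum_{j=1}^k\xi_j\Big).$$
For $\vartheta\in[-a,a]^k$, let $\mathbb P_\vartheta$ have independent coordinates with means $\vartheta_j$. Tilting by
$$\lambda_j^\star=\sqrt k\,\operatorname{artanh}\big((-\vartheta_j)_+\big)$$
produces independent coordinates with means $(\vartheta_j)_+$. We have $\lambda^\star\ge0$, $\langle\lambda^\star,m^\star\rangle=0$ and $\|\lambda^\star\|\le2ak\le1$. Thus Assumption 3.1 holds with $\Lambda=1$.

*Separation of the risks.* With $s=k^{-1/2}$, independence gives
$$\mathbb E_{\mathbb P_\vartheta^f}[L]=(\cos s)^k\operatorname{Im}\prod_{j=1}^k\big(1+\mathrm i\,(\vartheta_j)_+\tan s\big),$$
and $(\cos s)^k\ge\frac12$. Put $X=\tan(s)\sum_j(\vartheta_j)_+$, so that $0\le X\le2a\sqrt k\le k^{-1/2}$. Expanding the product shows that its imaginary part differs from $X$ by at most $X^3\le2a/\sqrt k$.

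Draw the numbers $\vartheta_j/a$ independently from $\pi_0$ or from $\pi_1$. The means of $X$ under these two priors differ by at least $c_1a\sqrt k/q$, and its standard deviation is at most $2a$. Since $\sqrt k/q$ is large, Chebyshev's inequality provides a threshold $R_0$ with the following property. Under either prior, with probability at least $0.9$, the risk lies on the corresponding side of $R_0$ at a distance of at least
$$\frac{c_1a\sqrt k}{8q}=\frac{c_1}{8}\sqrt{\frac{k}{10Nq}} .$$
This is the required separation.

*Indistinguishability.* Under either prior, the $k$ coordinate sequences of the sample are independent. One such sequence $y\in\{-1,1\}^N$ has the density
$$\sum_{S\subset\{1,\dots,N\}}\mathbb E\big[\vartheta_1^{|S|}\big]\prod_{i\in S}y_i$$
with respect to the uniform distribution. By orthogonality and moment matching, the squared $L^2$ distance between the two densities is at most
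$$4\sum_{j>q}\binom Nja^{2j}\le4\sum_{j>q}\Big(\frac{eNa^2}j\Big)^j\le4\sum_{j>q}\Big(\frac e{10}\Big)^j\le4e^{-q}.$$
The total variation distance between the two laws of the whole sample is therefore at most $ke^{-q/2}\le0.1$.

Thus the two error probabilities of any test between the priors sum to at least $0.9$. Discarding the two prior events on which the separation fails leaves at least $0.7$. The test must therefore err with probability at least $0.35$ under some $\mathbb P_\vartheta$ belonging to one of the two hypotheses. ∎

**Proof of Corollary 4.2.** For the upper bound, use Theorem 4.1 with $\delta=1/N$, or integrate the tail bound of Proposition 4.1. For the lower bound, turn an estimator into a test by comparing it with $R_0$, and apply Theorem 4.2. ∎
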